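# The Exact Price of Short Notice in Network Calendaring

Claude

*Autonomous unpublished manuscript*

**Abstract–** A calendaring system spreads bulk transfers over paths and time so as to maximize the smallest fraction of any transfer delivered by its deadline. We determine exactly how close an online system can come to the offline optimum, for splittable flow and in the worst case over networks and horizons. For every finite set of allowed (notice, lifetime) pairs, and every cap below full capacity on high-priority traffic, the optimal competitive ratio is the value of a small linear program that does not involve the network. A deterministic scheme that never cancels a reservation attains this ratio. No randomized scheme does better, even on trees, although our hard trees are exponentially large. For example, suppose that lifetimes are at most $\ell$ steps, notice is $W$ steps, and there is no high-priority traffic. Then the ratio is exactly $k+r/2^k$, where $r=(W+\ell)/(W+1)$ and $k=\lfloor\log_2 r\rfloor$. The same formula gives the price of ignoring requests that begin beyond a sliding window of $W$ steps.

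**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Sequencing and scheduling

**Keywords:** Calendaring; deadlines; advance notice; sliding window; competitive analysis

## 1. INTRODUCTION

Operators of inter-datacenter networks must allocate bandwidth to long transfers before they know what other traffic will arrive. Kandula, Menache, Schwartz and Babbula [12] call this problem *calendaring*. Their system, TEMPUS, re-plans at every timestep. On workloads derived from production traces, the smallest fraction of a request that it delivers is close to the offline optimum.

Four features of that work govern how much a planner knows and how much it commits.

1. A request may be announced before it can begin.
2. A sliding window limits how far ahead the planner looks.
3. High-priority traffic takes an unpredictable share of each link.
4. Future capacity is released gradually, along a curve that is exponential in the experiments.

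The theorems in [12] concern the accuracy and running time of its solver. They do not compare the online allocation with the offline one. We ask how good any planner can be, given the first three features, and which release curve achieves this.

Standard techniques suggest the orders of magnitude. Without high-priority traffic, grouping requests by lifetime loses a factor $O(\log\ell)$. For a long window $W$, averaging over shifted planning blocks, as in [13], loses $1+O(\ell/W)$. Neither technique shows that its loss is necessary, and on a network run near full utilization the constants matter.

We give the exact answer. Our scheme, STRATA, solves an offline problem at each step and reserves a thin layer of the solution. A *profile* specifies the thickness of the layer at each distance from the present. Our main result is a lower bound showing that, in the worst case over networks, nothing beats the best profile. This includes planners that are randomized, use unlimited computation, or renege freely on promises.

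We also find the best profile in closed form when there is no high-priority traffic and the required notice is a nondecreasing concave function of lifetime. The formula extends to high-priority traffic in two cases: no notice, and long notice.

## 2. CALENDARING WITH NOTICE

### 2.1 Requests and Timing Rules

**Requests.** We follow the model of [12]. Timesteps are integers, and $[b,d]$ denotes the steps $b,\dots,d$. Link $e$ has capacity $c_e>0$. Request $i$ is announced at step $a_i$ and may be served during $[b_i,d_i]$, where $a_i\le b_i\le d_i$. It has a demand $D_i>0$ and a nonempty set $\mathcal P_i$ of admissible paths. An input contains finitely many requests.

**Types.** The *notice* of a request is $\nu=b_i-a_i$, its *span* is $\mu=d_i-b_i$, and its *lifetime* is $\mu+1$. Its *type* is $\theta=(\nu,\mu)$. A *timing rule* is a finite nonempty set $\mathcal F$ of allowed types. A planner can ignore an early announcement, so our upper bounds also cover requests that give more notice than required.

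**High-priority traffic.** At step $t$, such traffic occupies a fraction $\eta_{e,t}\in[0,\chi]$ of link $e$. The cap $\chi<1$ is known. The value $\eta_{e,t}$ is revealed at the start of step $t$.

**Objective.** A *calendar* assigns flow $f_{i,p,t}\ge0$ for $p\in\mathcal P_i$ and $t\in[b_i,d_i]$. It may put at most $(1-\eta_{e,t})c_e$ on link $e$ at step $t$. Its *value* is

$$\alpha=\min_i\ \min\Big\{1,\ \frac1{D_i}\sum_{p,t}f_{i,p,t}\Big\}.$$

Let $\alpha^*$ be the largest value of any calendar. An online algorithm fixes the flow at step $t$ using only what has been revealed by then. It is *$\rho$-competitive* if $\mathbb E[\alpha]\ge\alpha^*/\rho$ on every fixed input.

We write $\rho(\mathcal F,\chi)$ for the supremum, over networks, of the best competitive ratio on that network. The time horizon is not bounded.

**Sliding windows.** Call an algorithm a *$W$-window planner* if its flow at step $\tau$ does not depend on requests with $b_i>\tau+W$. TEMPUS with a bounded horizon is such a planner. When all requests are announced at least $W$ steps ahead, these planners are precisely the online algorithms for notice $W$.

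### 2.2 A Small Example

One might expect a window that is several lifetimes long to make the loss negligible. However, a chain of overlapping requests can carry the effect of one decision arbitrarily far.

**Proposition 1.** *Let $\chi=0$, let every request have notice $W$, and allow spans up to $M\ge1$. For each $n\ge2$ there is a tree with $n+1$ links on which every randomized algorithm has competitive ratio at least*

$$1+\Big(1-\frac1n\Big)\frac{M}{W+2M}.$$

*Proof.* A trunk of capacity $n$ feeds $n$ leaf links of capacity 1. Choose a leaf $\xi$ uniformly at random. There are three groups of requests.

- For each leaf and each $j\in[1,W+M]$, a unit request crosses the trunk and that leaf during $[j,j+M]$.
- At each step of $[1,M]$, a one-step request of demand $n-1$ uses only the trunk.
- At each step of $[W+M+1,W+2M]$, a one-step unit request uses only leaf $\xi$.

Offline, send request $j$ of the first group at step $j$ on leaf $\xi$, and at step $j+M$ on the other leaves. All requests then fit, so $\alpha^*=1$.

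Consider an online algorithm with expected value $\bar\alpha$. During $[1,M]$, the second group takes expected trunk volume at least $\bar\alpha(n-1)M$. Nothing about $\xi$ is announced before step $M+1$. So leaf $\xi$ carries expected volume at most $M-\bar\alpha(1-1/n)M$ in this period.

Afterwards, leaf $\xi$ carries at most $W+M$. Its total demand is $W+2M$. Hence

$$\bar\alpha(W+2M)\le W+2M-\bar\alpha(1-1/n)M,$$

which gives the claim. ∎

## 3. OVERVIEW OF RESULTS

### 3.1 The Profile Program

Consider a request of type $\theta=(\nu,\mu)$ at a step $\tau\in[a_i,d_i]$. Relative to the present, its service interval is $[b_i-\tau,d_i-\tau]$. As $\tau$ varies, this interval takes each of the following *positions* exactly once:

$$\mathcal J_\theta=\big\{[j,j+\mu]:\ -\mu\le j\le\nu\big\}.$$

A *profile* is a finitely supported function $g:\mathbb Z\to\mathbb R_{\ge0}$. It *covers* $\mathcal F$ if

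$$\sum_{J\in\mathcal J_\theta}\ \min_{s\in J}g(s)\ \ge\ 1\qquad\text{for every }\theta\in\mathcal F.\tag{1}$$

Put $\gamma_0=1$, and $\gamma_s=1/(1-\chi)$ for $s\ne0$. The *cost* of a profile is $C(g)=\sum_s\gamma_s g(s)$.

**Theorem 1.** *For every timing rule $\mathcal F$ and every $\chi\in[0,1)$,*

$$\rho(\mathcal F,\chi)=\min\{C(g):\ g\text{ covers }\mathcal F\}.$$

*A deterministic algorithm that never cancels a reservation attains this ratio on every network. For every $\varepsilon>0$, there is a directed tree on which no randomized algorithm has ratio below $\rho(\mathcal F,\chi)-\varepsilon$.*

### 3.2 A Closed Form

Allow lifetimes up to $\ell\ge2$, and put $M=\ell-1$. Suppose that a request of span $\mu\in[0,M]$ gives notice $\nu(\mu)\in\mathbb Z_{\ge0}$. It then has $h(\mu)=\mu+1+\nu(\mu)$ positions. Define

$$\mu_0=0,\qquad h_i=h(\mu_i),\qquad \mu_{i+1}=\mu_i+h_i.$$

Let $k$ be the last index with $\mu_k\le M$, and set

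$$\Phi=k+1+\frac{M-\mu_k}{h_k}.$$

**Theorem 2.** *If $\nu(\cdot)$ is nondecreasing and concave, then $\rho(\mathcal F,0)=\Phi$. Under the same assumptions, for every $\chi\in[0,1)$,*

$$\frac{\Phi-\chi}{1-\chi}\ \le\ \rho(\mathcal F,\chi)\ \le\ \frac{\Phi-\chi/h_0}{1-\chi}.$$

*The upper bound is exact if $h_0=1$ or $M\le(1-\chi)h_0$. The lower bound holds for arbitrary $\nu(\cdot)$.*

**Corollary 1.** *Allow all lifetimes up to $\ell\ge2$.*

*(a) With notice $W$ and $\chi=0$, the optimal ratio is $k+r/2^k$, where $r=(W+\ell)/(W+1)$ and $k=\lfloor\log_2r\rfloor$.*

*(b) Suppose that $\chi=0$ and notice is $\sigma$ times the lifetime, for an integer $\sigma\ge0$. If $\ell$ is a power of $2+\sigma$, the optimal ratio is $1+\log_{2+\sigma}\ell$.*

*(c) With no notice and $\ell$ a power of two, the optimal ratio is $1+(\log_2\ell)/(1-\chi)$.*

*(d) With notice $W$ and $\ell-1\le(1-\chi)(W+1)$, the optimal ratio is*

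$$\frac{W+\ell-\chi}{(W+1)(1-\chi)}.$$

### 3.3 Takeaways

Table 1 evaluates part (a) for five-minute steps.

| Longest lifetime | No notice | One hour's notice | One day's notice |
|---|---|---|---|
| One hour | 4.500 | 1.846 | 1.038 |
| One day | 9.125 | 5.442 | 1.993 |
| Two days | 10.125 | 6.413 | 2.495 |

**Table 1: Optimal competitive ratios for $\chi=0$, to three decimals.**

For $\chi=0$ and $0<\varepsilon\le1$, notice $W$ permits ratio $1+\varepsilon$ on all networks if and only if $W+1\ge(\ell-1)/\varepsilon$. When $W\gg\ell$, Proposition 1 shows that three links already incur about half of the worst-case excess over 1.

By part (d), for $\ell\ge2$ no amount of notice brings the ratio below $1/(1-\chi)$. With long notice, permanently setting aside the full high-priority share is therefore asymptotically optimal in the worst case.

Finally, $k$ tends to infinity with $\ell$ for every fixed function $\nu(\cdot)$. No such notice rule keeps the ratio bounded over all networks and all lifetimes.

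## 4. DESIGN OF STRATA

### 4.1 The Algorithm

Fix a profile $g$ that covers $\mathcal F$, and write $C=C(g)$. At step $\tau$, STRATA does the following.

1. **Solve.** Take the requests with $a_i\le\tau\le d_i$, with their *original* demands and service intervals. Compute an optimal calendar $f^\tau$ for them. Use capacity $(1-\eta_{e,\tau})c_e$ at step $\tau$, and $c_e$ at every other step, including past steps.
2. **Reserve.** For each $i,p,s$, reserve an additional $g(s-\tau)f^\tau_{i,p,s}/C$ units for request $i$ on path $p$ at step $\max\{s,\tau\}$.
3. **Send.** Send the flow reserved for step $\tau$. Reservations beyond a request's demand go unused.

Flow that $f^\tau$ places in the past is thus reserved for the present. This is allowed, because in that case $b_i\le s<\tau\le d_i$. Each step solves one linear program, which does not depend on earlier reservations.

### 4.2 Analysis

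**Lemma 1.** *STRATA respects all capacities and has value at least $\alpha^*/C$.*

*Proof.* Fix a link $e$ and a step $t$. Reservations for them come from three kinds of pairs $(\tau,s)$: those with $\tau<t=s$, those with $s<t=\tau$, and the pair $\tau=s=t$. Their total is at most

$$\frac{c_e}{C}\Big(\sum_{j>0}g(j)+\sum_{j<0}g(j)+(1-\eta_{e,t})g(0)\Big)\le(1-\eta_{e,t})c_e.$$

The inequality uses $1\le(1-\eta_{e,t})/(1-\chi)$.

The true optimal calendar, restricted to the requests considered at step $\tau$, is feasible for that step's program. So $f^\tau$ gives each such request at least $\alpha^*D_i$. By (1), the total reservation for request $i$ is at least

$$\frac{\alpha^*D_i}{C}\sum_{\tau=a_i}^{d_i}\ \min_{s\in[b_i,d_i]}g(s-\tau)\ \ge\ \frac{\alpha^*D_i}{C}.$$

Finally, $C\ge1$, because the positions of a type have distinct left endpoints and (1) gives $\sum_s g(s)\ge1$. So the truncation at 1 in the definition of value does not affect the bound. ∎

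## 5. A MATCHING LOWER BOUND

### 5.1 The Dual Program

Call nonnegative weights $(z_\theta)_{\theta\in\mathcal F}$ *packable* if there are numbers $y_{\theta,J}(s)\ge0$, vanishing for $s\notin J$, such that

$$\sum_{s}y_{\theta,J}(s)=z_\theta\quad\text{for all }\theta\in\mathcal F,\ J\in\mathcal J_\theta,\tag{2}$$

$$\sum_{\theta}\sum_{J\in\mathcal J_\theta}y_{\theta,J}(s)\le\gamma_s\quad\text{for all }s.\tag{3}$$

In words, a single machine with capacity $\gamma_s$ at step $s$ can process one job of size $z_\theta$ inside every position of every type $\theta$.

**Lemma 2.** *The minimum cost of a covering profile equals the maximum of $\sum_\theta z_\theta$ over packable weights.*

*Proof.* We may restrict $g$ to the finite union of all positions. Introduce free variables $q_{\theta,J}$. Replace (1) by the constraints $\sum_Jq_{\theta,J}\ge1$, together with $g(s)\ge q_{\theta,J}$ for $s\in J$. The resulting linear program is feasible and bounded.

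Give these two families of constraints the multipliers $z_\theta$ and $y_{\theta,J}(s)$. The dual maximizes $\sum_\theta z_\theta$ subject to (2) and (3). ∎

### 5.2 The Construction

Fix packable weights $z$, not all zero, and a witness $y$. We turn them into a hard network.

At each step, the witness supplies a schedule for the currently relevant requests. These schedules disagree from one step to the next. We arrange that only a random $1/n$ fraction of the traffic remains relevant after each step. The offline planner can reschedule that fraction at little cost on the links used earlier. The online planner cannot tell in advance which fraction it will be.

**Network.** Fix integers $n\ge2$ and $T>H$, where $H=\max_{(\nu,\mu)\in\mathcal F}(\nu+\mu)$. The vertices are the words of length at most $T$ over $\{1,\dots,n\}$. Each nonempty word $v$ has a link $e_v$ entering it from its parent. If $v$ has length $t$, this link has capacity $n^{-t}/(1-\chi)$.

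Write $w|t$ for the prefix of $w$ of length $t$. Choose a word $\xi$ of length $T$ uniformly at random.

**High-priority traffic.** At each step $t\in[1,T]$, it occupies a fraction $\chi$ of the single link $e_{\xi|t}$. The capacity available on $e_{\xi|t}$ at step $s$ is therefore $\gamma_{s-t}n^{-t}$.

**Requests.** A *batch* is a pair $B=(\theta,a)$ with $\theta=(\nu,\mu)\in\mathcal F$, $z_\theta>0$ and $1\le a\le T-\nu-\mu$. Put $b=a+\nu$ and $d=b+\mu$.

The batch contains one request $(B,w)$ for each word $w$ of length $T$ with $w|a=\xi|a$. This request has times $(a,b,d)$, demand $z_\theta n^{-T}$, and route

$$e_{w|b},\ e_{w|(b+1)},\ \dots,\ e_{w|d}.$$

The route is the only path between its endpoints. Everything revealed by step $t$ is a function of $\xi|t$.

### 5.3 Analysis

Let $Z=\sum_{\theta=(\nu,\mu)}(\mu+1)z_\theta$. This number does not depend on $n$ or $T$.

**Lemma 3.** *For every $\xi$, the offline optimum satisfies $\alpha^*\ge1/(1+Z/n)$.*

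*Proof.* Let $u(w)$ be the length of the longest common prefix of $w$ and $\xi$. Consider a request $(B,w)$ and put $u=u(w)$, so that $u\ge a$.

- If $u\le d$, then $J=[b-u,d-u]$ belongs to $\mathcal J_\theta$. Send $n^{-T}y_{\theta,J}(s-u)$ at each step $s$.
- If $u>d$, send the entire demand at step $b$.

By (2), every request is fully served within its interval.

Fix a step $s$ and a link $e_v$, where $v$ has length $t$. A request $(B,w)$ crosses this link only if $t\in[b,d]$ and $w$ is one of the $n^{T-t}$ words extending $v$. We bound the contribution of each such word.

Suppose that $u(w)\le t$. Every request of $w$ that crosses $e_v$ has $d\ge t\ge u(w)$, so it follows the first rule. Different batches give different pairs $(\theta,J)$. By (3), these requests contribute at most $n^{-T}\gamma_{s-u(w)}$ in total.

Suppose instead that $u(w)>t$. At most $\mu+1$ batches of type $(\nu,\mu)$ have $t\in[b,d]$. So the requests of $w$ that cross $e_v$ have total demand at most $Zn^{-T}$.

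Now sum over words. If $v\ne\xi|t$, every $w$ extending $v$ has $u(w)<t$. The load is then at most $n^{-t}/(1-\chi)$. This is the capacity of $e_v$, and the link carries no high-priority traffic.

If $v=\xi|t$, every $w$ extending $v$ has $u(w)\ge t$, and at most a $1/n$ fraction of these words have $u(w)>t$. The load is then at most

$$(\gamma_{s-t}+Z/n)\,n^{-t}\ \le\ (1+Z/n)\,\gamma_{s-t}n^{-t}.$$

Dividing all flows by $1+Z/n$ therefore gives a calendar. ∎

**Lemma 4.** *For every randomized online algorithm, with the expectation taken over $\xi$ and the algorithm's coins,*

$$\mathbb E[\alpha]\ \le\ \frac{T}{(T-H)\sum_\theta z_\theta}.$$

*Proof.* It suffices to prove the bound with the coins fixed. Let $f_{B,t}(w)$ be the flow sent for request $(B,w)$ at step $t\in[b,d]$. The whole function $f_{B,t}(\cdot)$ is determined by $\xi|t$.

At step $t$, the link $e_{\xi|t}$ has available capacity $n^{-t}$. Hence

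$$\sum_{B:\,t\in[b,d]}\ \ \sum_{w:\,w|t=\xi|t}f_{B,t}(w)\ \le\ n^{-t}.$$

Every request in this sum exists, because $a\le t$. Given $\xi|t$, the word $\xi$ is uniform among the $n^{T-t}$ words of the inner sum. That inner sum therefore equals $n^{T-t}$ times the conditional expectation of $f_{B,t}(\xi)$. Taking expectations gives

$$\sum_{B:\,t\in[b,d]}\mathbb E\big[f_{B,t}(\xi)\big]\ \le\ n^{-T}.$$

Sum this over $t\in[1,T]$. Each request $(B,\xi)$ receives at least $\alpha z_\theta n^{-T}$ in total. Each type of positive weight has at least $T-H$ batches. Thus $\mathbb E[\alpha]\,(T-H)\sum_\theta z_\theta\le T$. ∎

**Proof of Theorem 1.** Lemma 1 gives the upper bound. By Lemmas 3 and 4, every algorithm on the constructed tree has competitive ratio at least

$$\frac{1-H/T}{1+Z/n}\sum_\theta z_\theta .$$

Choose $z$ optimally, apply Lemma 2, and take $n$ and $T$ large. ∎

The lower bound holds even if the algorithm knows the input distribution. It constrains only the flow actually sent, so permission to withdraw promises does not help.

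## 6. EVALUATING THE RATIO

We prove Theorem 2 by exhibiting packable weights and a covering profile. In this section we identify a type with its span.

### 6.1 Packable Weights

We use the interval criterion for preemptive scheduling on one machine [10], a consequence of max-flow min-cut. Divisible jobs fit if and only if, for every interval of steps, the jobs confined to that interval have total size at most its total capacity.

An interval of $N\ge1$ steps contains at most

$$P_\mu(N)=\min\{h(\mu),\ (N-\mu)_+\}$$

positions of span $\mu$, where $x_+=\max\{x,0\}$.

**Without high-priority traffic.** Assign the following weights, adding them if two spans coincide:

- weight 1 to each of $\mu_0,\dots,\mu_{k-1}$;
- weight $\varphi=(M-\mu_k)/h_k<1$ to $\mu_k$;
- weight 1 to $M$.

The weights sum to $\Phi$. Their contributions to an interval of $N$ steps satisfy

$$
\begin{aligned}
P_{\mu_i}(N)&=\min\{N,\mu_{i+1}\}-\min\{N,\mu_i\}\qquad(i<k),\\
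\varphi P_{\mu_k}(N)&\le\min\{N,M\}-\min\{N,\mu_k\},\\
P_M(N)&\le N-\min\{N,M\}.
\end{aligned}\tag{4}
$$

The right-hand sides telescope to $N$. So the weights are packable, and $\rho(\mathcal F,0)\ge\Phi$.

**With high-priority traffic.** Let $L=\min\{h_0,M\}\ge1$. Above, span 0 has weight $L/h_0$, and its bound in (4) is $\min\{N,L\}$. Lower this weight to

$$\zeta=\min\{1-\chi,\ (L-\chi)/h_0\}.$$

Then $\zeta P_0(N)\le L-\chi$, and also $\zeta P_0(N)\le(1-\chi)N\le N-\chi$. The bound for span 0 thus drops by $\chi$, and the total contribution is at most $N-\chi$.

Every interval of $N$ steps has total $\gamma$-capacity at least $(N-\chi)/(1-\chi)$. So the new weights are packable after division by $1-\chi$. This proves

$$\rho(\mathcal F,\chi)\ge\frac{\Phi-\delta}{1-\chi},\qquad\text{where }\ \delta=\frac L{h_0}-\zeta=\max\Big\{\chi-1+\frac L{h_0},\ \frac\chi{h_0}\Big\}.$$

We always have $\delta\le\chi$. If $h_0=1$ or $M\le(1-\chi)h_0$, then $\delta=\chi/h_0$. No property of $\nu(\cdot)$ was used.

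### 6.2 A Covering Profile

Now assume that $\nu(\cdot)$ is nondecreasing and concave. Define intervals and nonnegative coefficients by

$$I_i=[-\mu_i,\ \mu_i+\nu(\mu_i)],\qquad\lambda_i=\frac1{h_i}-\frac1{h_{i+1}}\qquad(i<k),$$

$$I_k=[-\mu_k,\ M+\nu(\mu_k)],\qquad\lambda_k=\frac1{h_k}.$$

Note that $\sum_{j\ge i}\lambda_j=1/h_i$. Let $g=\sum_i\lambda_i\mathbf 1_{I_i}$.

**Coverage.** Let $N_i(\mu)$ count the positions of span $\mu$ contained in $I_i$. The left-hand side of (1) is at least $\sum_i\lambda_iN_i(\mu)$.

First suppose that $\mu_k\le\mu\le M$. The $h_k$ intervals $[j,j+\mu]$ with $-\mu_k\le j\le\nu(\mu_k)$ are positions, by monotonicity of $\nu$. They all lie in $I_k$, so (1) holds.

Next suppose that $\mu_i\le\mu\le\mu_{i+1}$ for some $i<k$. All $h(\mu)$ positions lie in $[-\mu,\mu+\nu(\mu)]$, and hence in every $I_j$ with $j>i$.

The interval $I_i$ has $\mu_{i+1}$ steps, so it has $\mu_{i+1}-\mu$ subintervals of span $\mu$. Each is a position: its left endpoint is at least $-\mu_i\ge-\mu$, and at most $\mu_i+\nu(\mu_i)-\mu\le\nu(\mu)$. The left-hand side of (1) is therefore at least

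$$\lambda_i(\mu_{i+1}-\mu)+\frac{h(\mu)}{h_{i+1}}.$$

This expression is concave in $\mu$ and equals 1 at both $\mu_i$ and $\mu_{i+1}$. So it is at least 1 between them.

**Cost.** We have $|I_i|=\mu_{i+1}$ for $i<k$, and $|I_k|=M+h_k$. Summation by parts gives

$$\sum_sg(s)=\sum_{i<k}\frac{\mu_{i+1}-\mu_i}{h_i}+\frac{M+h_k-\mu_k}{h_k}=\Phi.$$

Every $I_i$ contains 0, so $g(0)=1/h_0$. Hence $C(g)=(\Phi-\chi/h_0)/(1-\chi)$. Together with §6.1, this proves Theorem 2. ∎

**Proof of Corollary 1.** For constant notice $W$, induction gives $\mu_i=(2^i-1)(W+1)$ and $h_i=2^i(W+1)$. Thus $k=\lfloor\log_2r\rfloor$ and $\Phi=k+r/2^k$, which is (a). For (c), take $W=0$, so that $h_0=1$. For (d), the hypothesis gives $r\le2$, so that $\Phi=r$. For (b), induction gives $\mu_i+1=(2+\sigma)^i$, and hence $\mu_k=M$. ∎

### 6.3 The Release Curve

By the end of step $\tau$, STRATA has reserved at most a fraction

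$$\beta(t-\tau)=\frac1C\sum_{s\ge t-\tau}g(s)$$

of any link at a future step $t$. This is the counterpart of the under-allocation curve in [12].

Take $\chi=0$ and constant notice $W\ge\ell-1$. The profile of §6.2 is then constant on $[0,W+\ell-1]$, so the curve is linear:

$$\beta(j)=\Big(1-\frac{j}{W+\ell}\Big)_+ .$$

In this case the coverage argument uses only planning steps $\tau\le b_i$. Each request's entire guaranteed share is therefore reserved by the time it can begin.

## 7. RELATED WORK

**Calendaring and online routing.** The model, the fairness objective and the gradual release of capacity come from Kandula et al. [12]. Logarithmic congestion bounds are classical for permanent circuits [1] and for tasks of known duration [2]. Goel et al. [9] schedule file transfers with logarithmic extra capacity, and prove polylogarithmic lower bounds on the extra capacity needed for max-stretch and flow time. Cohen et al. [6] batch advance reservations to bound the maximum delay. These works do not determine the deliverable fraction as a function of notice, and we know of no earlier exact ratio for that problem.

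**Scheduling.** On one processor, Bansal, Kimbrel and Pruhs [3] obtain the optimal ratio $e$ for peak speed. Their rule, like ours, takes account of a job's original size rather than only its unfinished part. For packing polytopes with $D$ resources, Jäger, Lindermayr and Zondervan [11] show that constant-competitive weighted flow time needs speed $\Omega(\sqrt{\log D})$, and that speed $O(\log D)$ suffices. Borodin, He and Mottu [4] study advance notice for throughput maximization. The objectives in [4, 11] differ from ours.

**Averaging plans.** Averaging overlapping optimal solutions is an established idea. It underlies Averaging Fixed Horizon Control [13], which has ratio $1+O(1/W)$ for problems with switching costs, and Committed Horizon Control [5]. It also appears in local algorithms for max-min linear programs [8]. The constant profile of §6.3 is this idea applied to calendaring. Computing the best online strategy through a linear program and its dual is also familiar, for example from secretary problems [7].

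Our contribution is the general profile, including its weight on past steps, and the tree construction that turns any dual solution into a lower bound against all online algorithms.

## 8. CONCLUDING REMARKS

In the worst case over networks, online calendaring reduces exactly to a packing problem on one machine. The reduction identifies an optimal planner and determines the cost of short notice, of a sliding window, and of high-priority traffic. It also shows that never cancelling a reservation costs nothing in the worst-case final delivered fraction.

The results concern the fairness objective of [12], and not its secondary utility. They are worst-case statements, so they are consistent with the good performance reported there. Our exact lower bound uses trees of size exponential in the horizon, and a given small network may admit a better ratio. Proposition 1 shows that small trees already capture most of the loss for long windows when $\chi=0$. Determining the exact ratio of a fixed topology remains open.
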